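\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{The momentum range in which the GRMS method converges\\
for every right-hand side can be undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for matrix splitting methods for generalized absolute
value equations assert convergence for every right-hand side and all initial
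vectors. We show that this property has no computable characterization for
the GRMS method of Li, Chen and Han. We construct one rational matrix $B$ of
very large order with $\|B\|\le1/2$, one splitting and one rank-one matrix
$H_0$ with the following property. No algorithm decides, for rational
$\zeta\in[0,1]$, whether the iteration for $x-B|x|=b$ with momentum matrix
$\zeta H_0$ converges for all $b$ and all initial vectors. Yet for every
$\zeta\in[0,1]$ the iterates are bounded, all linear pieces of the iteration
have spectral radius below one, and the iteration converges whenever the
solution has no zero component. A linear error estimate that is uniform in the
initial vectors holds either for all $b$ or for none. We also prove that on a
certain equation of order $n$ with $\|A^{-1}B\|=\nu<1$, no choice of the GRMS
parameters gives such an estimate for all $b$ with a factor below
$\nu((1-\nu)/2)^{1/n}$. The Picard iteration attains $\nu$.

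\medskip\noindent
\textbf{Keywords:} Generalized absolute value equations, Matrix splitting,
Momentum, Convergence, Undecidability
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the system of generalized absolute value equations (GAVEs)
\begin{equation}\label{eq:gave}
Ax-B|x|=b,
\end{equation}
with $A,B\in\R^{n\times n}$, $b\in\R^n$, and the absolute value taken
componentwise \cite{rohn04}. Its iterative solvers include the Picard
iteration \cite{rohn14}, the SOR-like iteration \cite{kema}, and the
Newton-based \cite{nms}, relaxation-based (RMS) \cite{rms} and momentum-based
\cite{mams} splitting iterations; see the survey \cite{survey}. Li, Chen and
Han \cite{grms} placed such schemes in one family, the generalized RMS (GRMS)
iteration
\begin{equation}\label{eq:grms}
\begin{cases}
x^{(k+1)}=M^{-1}\big(Nx^{(k)}+BQy^{(k)}+b\big),\\[2pt]
y^{(k+1)}=y^{(k)}+Q_1^{-1}\big[\theta\big(|x^{(k+1)}|-Qy^{(k)}\big)
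+H\big(x^{(k+1)}-x^{(k)}\big)\big].
\end{cases}
\end{equation}
Here $A=M-N$, the matrices $M,Q,Q_1$ are nonsingular, $\theta>0$, and $H$ is
the momentum matrix. By \cite[Theorem~1]{grms}, two norm inequalities imply
the following property.
\begin{itemize}
\item[(C)] For every $b$, equation \eqref{eq:gave} has a unique solution
$x^*$, and \eqref{eq:grms} converges to $(x^*,Q^{-1}|x^*|)$ from all initial
vectors.
\end{itemize}
Much of \cite{grms} is devoted to enlarging the known parameter ranges in
which (C) holds. The natural goal is the exact range. For linear splitting
iterations it is given by $\rho(M^{-1}N)<1$. Unique solvability of
\eqref{eq:gave} for all $b$ also has an exact finite test: the determinants
$\det(A-BS)$, with $S$ a signature matrix, must be all positive or all
negative \cite{survey}.

We prove that (C) has no exact test (Theorem~\ref{thm:main}). This is so even
if $A$, $B$ and the splitting are fixed, $\|A^{-1}B\|\le1/2$, and only one
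scalar momentum parameter varies. The matrices are specially constructed, and
their order is very large.

The closest earlier results concern a single prescribed map. Blondel, Bournez,
Koiran and Tsitsiklis \cite{bbkt} proved that global convergence is
undecidable for saturated linear systems and for continuous piecewise affine
maps; see also \cite{bbkpt}. Korda \cite{korda} deduced the same for the
stability of linear systems with ReLU feedback, and Baeumer and Kresin
\cite{hawkes} recently proved an undecidability result for ReLU Hawkes
processes. The maps of \cite{bbkt,korda} can be written with absolute values.
Their constant terms, however, are part of the simulated program, so these
reductions apply to one value of $b$.

Property (C) is a different matter. As $b$ varies, each kink of the iteration
moves independently of the others, and any set of absolute values can become
linear along a trajectory. A reduction must therefore produce an iteration
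that converges under all these corruptions whenever the simulated machine
always halts. The parts of the iteration that would detect a corruption are
corrupted too. Our main contribution is a construction with this tolerance.
In it the $\ell_1$ mass of the error never increases, whatever $b$ is, and a
trajectory that loses no mass must be an exact computation.

The use of Hooper's theorem \cite{hooper} is taken from \cite{bbkpt,bbkt}, and
the coding of stacks by real numbers from \cite{moore,kcg}. The general idea
of computing with unreliable components goes back to von Neumann
\cite{neumann}, although the faults here are adversarial and may affect every
component.

Section~\ref{sec:net} builds the components of the iteration.
Section~\ref{sec:conv} proves the main theorem and its consequences.
Section~\ref{sec:comp} gives an independent comparison theorem, by which the
Picard iteration is asymptotically optimal within \eqref{eq:grms} in the worst
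case over $\|A^{-1}B\|\le\nu<1$. Section~\ref{sec:end} concludes.

\medskip\noindent
\textbf{Notation.} We write $\|\cdot\|$ for the $2$-norm, $|v|_1$ for the
$1$-norm of a vector, $\rho(\cdot)$ for the spectral radius, and
$t^\pm=\max\{\pm t,0\}$. A signature matrix is diagonal with diagonal entries
$\pm1$. The error of \eqref{eq:grms} is
$E_k=\|x^{(k)}-x^*\|+\|y^{(k)}-Q^{-1}|x^*|\|$.

\section{The components of the iteration}\label{sec:net}

\subsection{Networks and offsets}

In the error equation of \eqref{eq:grms}, the $i$th absolute value becomes the
function $\phi_\xi$ with $\xi=x_i^*$, where
\begin{equation}\label{eq:phi}
\phi_\xi(t)=|t+\xi|-|\xi|=
\begin{cases}
|t|,& t\xi\ge0,\\
|t|-2\min\{|t|,|\xi|\},& t\xi<0.
\end{cases}
\end{equation}
We call $\xi$ an \emph{offset}. The function $\phi_\xi$ is $1$-Lipschitz and
vanishes at $0$.

A \emph{signal} with $d$ channels is a map $u:\mathbb{Z}\to\R^d$. We call $k$
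a \emph{slot} and a pair $(i,k)$ of a channel and a slot a \emph{site}. The
\emph{mass} of $u$ is $\|u\|_1=\sum_k|u_k|_1$. Statements about mass refer to
finitely supported signals. The \emph{pulse} $v\delta_j$ equals $v$ in slot
$j$ and $0$ elsewhere.

A \emph{network} is a finite list of scalar signals that begins with the input
channels. Each further member is a rational linear combination of shifts of
earlier members, or the absolute value of an earlier member. Members of the
second kind are \emph{units}. Some members are designated as output channels.
In one place we shall also use the \emph{momentum signal}
\begin{equation}\label{eq:mom}
\zeta(c_k-c_{k-1}),\qquad\zeta\in[0,1],
\end{equation}
where $c_k$ is the sum of the input channels in slot $k$. A \emph{circuit} is
a network without shifts and without \eqref{eq:mom}.

Networks are always run with offsets: each unit applies $\phi_\xi$ in place of
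$|\cdot|$, with its own $\xi$, the same in all slots. Different copies of a
network have independent offsets. \emph{Unless stated otherwise, the offsets
are arbitrary, and constants depend neither on them nor on $\zeta$.} A network
maps $0$ to $0$, commutes with shifts, and is Lipschitz with respect to
$\|\cdot\|_1$. It has a finite \emph{radius} $r$, meaning that its output in
slot $k$ depends only on its input in $[k-r,k+r]$.

\subsection{An undecidable problem with one parameter}

\begin{lemma}[Hooper \cite{hooper}]\label{lem:hooper}
No algorithm decides whether a given Turing machine has a configuration, with
an arbitrary state and arbitrary contents of the two-way infinite tape, from
which it never halts.
\end{lemma}

\begin{lemma}\label{lem:machine}
There are a finite union $X\subset[0,1]^D$ of disjoint rational polytopes and
a map $F:X\to[0,1]^D$, which is rational affine on each polytope and preserves
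the first coordinate, such that membership of a rational number in
\[
\cU=\{\zeta\in[0,1]:\text{$F$ has no infinite orbit in $X$ with first
coordinate $\zeta$}\}
\]
is undecidable.
\end{lemma}

\begin{proof}
Regard $s\in[0,1]$ as a stack. Pushing the bit $\beta$ is the map
$s\mapsto(s+2\beta)/3$. Popping $\beta$ is $s\mapsto3s-2\beta$, and is allowed
only if the result lies in $[0,1]$. With two stacks there are eight
instructions.

Given a Turing machine, code its states and symbols by binary words of one
common length. Stack 1 holds the tape to the left of the head. Stack 2 holds
the state, the scanned symbol and the rest of the tape. A rule that moves
right becomes a word of instructions: it pops the state and the symbol from
stack 2, pushes the new symbol on stack 1, and pushes the new state on stack
2. A rule that moves left becomes one word for each tape symbol $a$: it pops
the state and the symbol from stack 2, pops $a$ from stack 1, and pushes the
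new symbol, $a$ and the new state on stack 2. Call these words
$w_1,\dots,w_r$.

An infinite computation gives an executable infinite concatenation of the
$w_i$. Conversely, in such a concatenation a pop that undoes an earlier push
must pop the bit that was pushed. The remaining pops spell out a state and
tape contents from which the machine never halts, unread cells being
arbitrary.

We now define one interpreter for all machines. Its letters are a blank
$\square$, a separator $\#$ and the eight instructions, identified in this
order with the digits $0,2,\dots,18$ in base $20$. Its registers are $p,q,t$,
the two stacks, and a mode in $\{0,1\}$. \emph{Reading} the letter $a$
replaces $q$ by $20q-a$. All values, including the result of a reading, must
lie in $[0,1]$. There are four kinds of moves:
\begin{enumerate}
\item in mode $0$, read any letter;
\item in mode $0$, read $\#$ and enter mode $1$;
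\item in mode $1$, read an instruction and execute it;
\item in mode $1$, read $\#$, then set $q=p$ and $t=0$, and enter mode $0$.
\end{enumerate}
Moves of the first three kinds also add $p$ to $t$.

Let $\zeta$ be the base-$20$ fraction with digit string
$\square^j\#w_1\#\cdots\#w_r\#$. Choose $j$ so large that $\zeta$ times the
length of this string is at most $1$, and put $p=\zeta$. Since $p>0$, an
infinite run contains infinitely many moves of kind 4. After such a move, the
only readable letter at each step is the next letter of the string, padded
with blanks. Hence exactly one $w_i$ is executed between two consecutive moves
of kind 4. The bound on $t$ permits any of the $w_i$. Thus an infinite run
with $p=\zeta$ exists if and only if the machine has a nonhalting
configuration.

Each move is an affine map on a polytope. Number the moves $0,\dots,J-1$ and
add a register $g$. Allow move $i$ only if $2Jg\in[2i,2i+1]$, and let it
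replace $g$ by $2Jg-2i$. The domains are now disjoint, and every sequence of
moves is selected by some initial $g$. This defines $X$ and $F$, with $p$ as
the first coordinate. Lemma~\ref{lem:hooper} finishes the proof.
\end{proof}

We need circuits for $X$ and $F$. Let $V_i$ be the sum of the violations of
the inequalities defining the $i$th polytope, and let $F_i$ be the affine map
used there. The function $V=\min_iV_i\ge0$ vanishes exactly on $X$. For a
large integer $K$, the componentwise maximum of the maps $F_i-KV_i\one$
extends $F$, because the polytopes are compact and disjoint. Multiplying all
constant terms by a new variable $t$ gives circuits that, with zero offsets,
compute
\begin{equation}\label{eq:hom}
\widehat F(t,\omega)=tF(\omega/t),\qquad
\widehat V(t,\omega)=tV(\omega/t)\qquad(t>0).
\end{equation}

\subsection{Stages}

Fix an integer $Z\ge1$. In the \emph{coupled graph} of range $Z$, the sites
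$(i,k)$ and $(i',k')$ are adjacent if $0<|k-k'|\le Z$. In the \emph{separate
graph} we also require $i=i'$. For either graph, with degree $\Delta$, the
corresponding \emph{stage} is the network
\[
u\mapsto\Big(\frac1\Delta\sum_{\beta\sim\alpha}(u_\alpha-u_\beta)^+\Big)_\alpha .
\]
We write $t^+=(t+|t|)/2$ and use one unit for each translation class of edges,
shared by the two ends of an edge. With offsets the stage is therefore
\[
(\cA u)_\alpha=\frac1\Delta\sum_{\beta\sim\alpha}
\sigma_{\alpha\beta}(u_\alpha-u_\beta),\qquad
\sigma_{\alpha\beta}(t)=(t+\xi_{\alpha\beta})^+-\xi_{\alpha\beta}^+,
\]
where $\xi_{\alpha\beta}$ is translation invariant and
$\xi_{\beta\alpha}=-\xi_{\alpha\beta}$. Each $\sigma_{\alpha\beta}$ is
nondecreasing and $1$-Lipschitz, vanishes at $0$, and satisfies
\begin{equation}\label{eq:split}
\sigma_{\alpha\beta}(t)-\sigma_{\beta\alpha}(-t)=t.
\end{equation}
For $\alpha=(i,k)$ and $1\le j\le Z$, the offsets $\xi_{\alpha\beta}$ at the
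two sites $\beta=(i,k\pm j)$ are negatives of each other. Choose one of these
sites, $\beta_j(\alpha)$, with $\xi_{\alpha\beta}\le0$. Then
\begin{equation}\label{eq:side}
\sigma_{\alpha\beta}(-t)=0,\quad\sigma_{\beta\alpha}(t)=t
\qquad\big(t\ge0,\ \beta=\beta_j(\alpha)\big).
\end{equation}

Put $m_{\alpha\beta}=\min\{|u_\alpha|,|u_\beta|\}$ if $u_\alpha u_\beta>0$,
and $m_{\alpha\beta}=0$ otherwise. The \emph{loss} of the stage at $\alpha$ is
\begin{equation}\label{eq:loss}
\frac1\Delta\sum_{\beta\sim\alpha}m_{\alpha\beta}
+\Big(\frac1\Delta\sum_{\beta\sim\alpha}
|\sigma_{\alpha\beta}(u_\alpha-u_\beta)|-|(\cA u)_\alpha|\Big).
\end{equation}
Both terms are nonnegative. A signal is \emph{clean} if it is nonnegative and
any two of its nonzero slots are more than $Z$ apart.

\begin{lemma}\label{lem:stage}
Every stage has the following properties.
\begin{enumerate}
\item[(i)] $\|\cA u-\cA v\|_1\le\|u-v\|_1$.
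\item[(ii)] The losses sum to $\|u\|_1-\|\cA u\|_1$. In particular, this
difference is at least $\frac2\Delta\sum_{\rm edges}m_{\alpha\beta}$.
\item[(iii)] With one channel, $\cA$ does not increase $\sup u-\inf u$.
\item[(iv)] Let $u$ be clean. If all offsets are zero, then $\cA u=u$. For
arbitrary offsets, $\cA u\ge0$ implies $\cA u=u$, and then either $u=0$ or
some offset is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity and \eqref{eq:split} give
\[
|\sigma_{\alpha\beta}(t)-\sigma_{\alpha\beta}(t')|
+|\sigma_{\beta\alpha}(-t)-\sigma_{\beta\alpha}(-t')|=|t-t'|.
\]
Summing over the edges proves (i). Taking $t'=0$ and using
$|u_\alpha-u_\beta|=|u_\alpha|+|u_\beta|-2m_{\alpha\beta}$ proves (ii).

For (iii), let $h=\sup u-\inf u$ and write $\sigma_j=\sigma_{k,k+j}$. All
output values lie between $\frac1{2Z}\sum_j\sigma_j(-h)$ and
$\frac1{2Z}\sum_j\sigma_j(h)$. These numbers differ by $h$, since
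$\sigma_j(h)-\sigma_{-j}(-h)=h$.

The first assertion of (iv) is immediate. Suppose that $\cA u\ge0$. If
$u_\beta=0$, all terms $\sigma_{\beta\alpha}(-u_\alpha)$ of $(\cA u)_\beta$
are nonpositive, so they all vanish. If $u_\alpha>0$, then $u$ vanishes at all
neighbours of $\alpha$, and \eqref{eq:split} gives
$(\cA u)_\alpha=u_\alpha$. Moreover, $\sigma_{\beta\alpha}(-u_\alpha)=0$
forces $\xi_{\alpha\beta}\ge0$ for every neighbour $\beta$. Hence
$\xi_{\alpha\beta}=0$ for $\beta=\beta_1(\alpha)$.
\end{proof}

The next lemma shows that two stages remove a fixed fraction of the distance
to a clean signal. Using the coupled graph, define the clean signal $\bar u$
by
\[
\bar u_\alpha=\big(u_\alpha^+-\max_{\beta\sim\alpha}u_\beta^+\big)^+.
\]

\begin{lemma}\label{lem:base}
Let $\cA$ be a coupled stage and $\cA'$ a separate stage, both of range
$Z\ge4$, and let $\Delta=2dZ$. Then
\[
\|\cA'\cA u\|_1\le\|u\|_1-\Delta^{-2}\|u-\bar u\|_1 .
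\]
\end{lemma}

\begin{proof}
Put $\ell(u)=\|u\|_1-\|\cA'\cA u\|_1$ and $v=\overline{(-u)}$. By
Lemma~\ref{lem:stage}(ii),
\[
\|u^+-\bar u\|_1+\|u^--v\|_1\le2\sum_{\rm edges}m_{\alpha\beta}
\le\Delta\,\ell(u).
\]
Let $v_\alpha>0$. Since $v$ is clean, \eqref{eq:side} shows that $\cA(-v)$ is
at least $v_\alpha/\Delta$ at both $\beta_1(\alpha)$ and $\beta_2(\alpha)$.
These two sites form an edge of the separate graph, and different $\alpha$
give different edges. Lemma~\ref{lem:stage}(ii) for $\cA'$ gives
$\ell(-v)\ge2\Delta^{-2}\|v\|_1$. Since $\|u+v\|_1=\|u\|_1-\|v\|_1$,
Lemma~\ref{lem:stage}(i) gives $\ell(u)\ge\ell(-v)$. Therefore
\[
\|u-\bar u\|_1=\|u^+-\bar u\|_1+\|u^--v\|_1+\|v\|_1
\le(\Delta+\Delta^2/2)\,\ell(u)\le\Delta^2\ell(u).\qedhere
\]
\end{proof}

The following two lemmas concern one channel. Let $\cD_T$ be the composition
of $T$ stages of range $T$. Its radius is $T^2$.

\begin{lemma}\label{lem:dense}
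Let $u$ be finitely supported with $|u_k|\le h$ for all $k$, where $h>0$. Then
$|(\cD_Tu)_k|\le2h$ for all $k$. For every interval $I$ of $|I|\ge T^2$ slots,
\[
\sum_{k\in I}|(\cD_Tu)_k|\le100\,h|I|/T.
\]
\end{lemma}

\begin{proof}
All intermediate signals take the value $0$, so Lemma~\ref{lem:stage}(iii)
bounds them by $2h$. For the second claim we may set $u$ to zero at distance
greater than $T^2$ from $I$. All intermediate signals are then supported in
$K\le6|I|/T$ disjoint intervals of $T$ slots.

Consider one such signal, of mass $S$. Group its nonzero sites by interval and
sign. There are at most $2K$ groups, and any two sites in a group are
adjacent. Since $\min\{a,a'\}\ge aa'/(2h)$ for $a,a'\in[0,2h]$,
Lemma~\ref{lem:stage}(ii) and the Cauchy--Schwarz inequality show that the
next stage loses at least
\[
\frac1{4hT}\Big(\frac{S^2}{2K}-2hS\Big).
\]
If $S\ge8hK$, this is at least $S^2/(16hKT)$, so $1/S$ increases by at least
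$1/(16hKT)$. The mass never increases, and after $T$ stages it is therefore at
most $16hK\le96h|I|/T$.
\end{proof}

\begin{lemma}\label{lem:clean}
For each $\varepsilon>0$ there are an integer $m\ge4$ and a composition $\cC$
of stages such that $\|\cC w\|_1\le\varepsilon a$ whenever $a\ge0$, $w$ is
supported in $[-2m,2m]$, and $-a\le w_k\le a/m$ for all $k$.
\end{lemma}

\begin{proof}
Scaling the signal and the offsets reduces the claim to $a=1$, in which case
$\|w\|_1\le5m$. We first choose $T$ large and put $m=T^2$, and then choose $t$
large. Let $\cC$ consist of $t$ stages of range $Z=2^t$, followed by $\cD_T$
and then by $\cD_{t^3}$.

A stage of range $Z$ satisfies
\[
-\frac{u_k^-}2-\frac{\|u\|_1}{2Z}\le(\cA u)_k\le u_k^++\frac{\|u\|_1}{2Z}.
\]
Indeed, $\sigma_{kl}(u_k-u_l)$ lies between $\sigma_{kl}(-u_k^-)-|u_l|$ and
$u_k^++|u_l|$, and by \eqref{eq:side} at least half of the terms
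$\sigma_{kl}(-u_k^-)$ vanish. So after the first $t$ stages the value in slot
$k$ lies between $-2^{-t}-5m/Z$ and $w_k^++5mt/(2Z)$. Put $h=6mt/Z$, which is
at most $1/m$ for large $t$. The signal is now bounded by $2/m$ everywhere,
and by $h$ outside $[-2m,2m]$.

Apply $\cD_T$. By Lemma~\ref{lem:dense}, the part of the output in $[-3m,3m]$
has mass at most $1400/T$. The remaining part depends only on input slots
outside $[-2m,2m]$, so it is bounded by $2h$. For large $t$, the image of this
remaining part under $\cD_{t^3}$ is supported in an interval of
$5tZ\ge t^6$ slots. Its mass is therefore at most
$100\cdot2h\cdot5tZ/t^3=6000m/t$. Lemma~\ref{lem:stage}(i) now gives
\[
\|\cC w\|_1\le1400/T+6000m/t\le\varepsilon.\qedhere
\]
\end{proof}

\subsection{Self-checking blocks}

Let $G:\R^d\to\R^d$ and $\Gamma:\R^d\to\R$ be computed by circuits with zero
offsets. Write $c=\sum_iv_i$ and assume that $\sum_iG_i(v)=c$. Define
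\[
\mathcal K=\{v\ge0:G(v)\ge0,\ \Gamma(v)\ge0\}.
\]
We allow one further condition $v_j=\kappa\zeta c$ in the definition of
$\mathcal K$, with $j$ and a rational $\kappa$ fixed. In that case the network
below uses the momentum signal \eqref{eq:mom}.

\begin{lemma}\label{lem:gadget}
There is a network $\cG$, ending with a separate stage, such that the
following hold for all $v\ge0$.
\begin{enumerate}
\item[(i)] $\|\cG(v\delta_0)\|_1\le|v|_1$.
\item[(ii)] If equality holds in (i), and $\cG(v\delta_0)$ is nonnegative and
vanishes outside slot $0$, then $v\in\mathcal K$ and
$\cG(v\delta_0)=G(v)\delta_0$.
\item[(iii)] If all offsets are zero and $v\in\mathcal K$, then
$\cG(v\delta_0)=G(v)\delta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We describe each member of the network by its value on the input $v\delta_0$.

\emph{Checks.} Run the two circuits, with their offsets. Let $g$ be the
computed value of $G$, where the last component is defined so that
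$\sum_ig_i=c$ identically. The \emph{checks} are the following numbers:
\begin{itemize}
\item the components $g_i$ and the computed value of $\Gamma$;
\item $o-t$ and $o+t$ for each unit of the circuits, where $t$ is its argument
and $o$ its value;
\item $\pm(v_j-\kappa\zeta c)$, if the further condition is present.
\end{itemize}
By \eqref{eq:phi}, we always have $o\le|t|$. So if all checks are nonnegative,
every unit returns $|t|$, and hence $g=G(v)$ and $v\in\mathcal K$.

Each check $\ell$ is available as a signal $\ell\delta_0+\ell'\delta_1$. The
term $\ell'$ arises only from \eqref{eq:mom}. Choose an integer $C_0\ge1$ such
that $|\ell|,|\ell'|\le s:=C_0c$ for all checks.

\emph{Penalties.} Let $m\ge4$, to be chosen below, and $I=\{1,\dots,m\}$. For
each check take a new unit, with offset $\xi$, and form the signals
\[
e=\ell\delta_0+\ell'\delta_1+s(\one_I-\one_{-I}),\qquad
r=\phi_\xi(e)-e-2s\one_{-I},\qquad
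f_k=-r_k+\frac4m\sum_{0<|l-k|\le m}r_l .
\]
Slot $0$ of this unit examines the check, and the slots in $\pm I$ examine the
unit itself. Put $\eta=\min\{s,|\xi|\}$. By \eqref{eq:phi},
\[
2\ell^--2\eta\le r_0\le2\ell^-.
\]
Outside slot $0$, the signal $r$ is supported in $I'$, where $I'=I$ if $\xi<0$
and $I'=-I$ otherwise. On $I'$ we have $-4\eta\le r_k\le0$, and $r_k=-2\eta$
except possibly at $k=1$. Consequently
\begin{align*}
f_0&\le-2\ell^-+2\eta-8\eta\,\frac{m-1}m\le-2(\ell^-+\eta),\\
f_k&\le4\eta+\frac{8\ell^-}m-8\eta\,\frac{m-2}m\le\frac{8\ell^-}m
\qquad(k\in I').
\end{align*}
At all other slots $r_k=0$, and again $f_k\le8\ell^-/m$. Moreover, $f$ is
supported in $[-2m,2m]$, and $|f_k|\le9\max_l|r_l|\le36(\ell^-+\eta)$.

Let $\pi$ be the sum of $\ell^-+\eta$ over all checks. Then
$\sum_ig_i^-\le\pi\le C_1c$, where $C_1$ is $2C_0$ times the number of checks.
Note that $C_1\ge1$ does not depend on $m$.

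\emph{Output.} Take $m$ and $\cC$ from Lemma~\ref{lem:clean} with
$\varepsilon=1/(74dC_1)$. Let $h^i$ be $g_i\delta_0$ plus the sum of the
signals $f$ of all checks. The $i$th output channel of $\cG$ is $\cC h^i$.

We have $h^i_0\le g_i-2\pi$. The signal $h^i-(h^i_0)^+\delta_0$ satisfies the
hypothesis of Lemma~\ref{lem:clean} with $a=37\pi$. Also
\[
\sum_i(g_i-2\pi)^+\le\Big(\sum_ig_i^+-2\pi\Big)^+\le(c-\pi)^+\le c-\pi/C_1 .
\]
By Lemma~\ref{lem:stage}(i),
\[
\|\cG(v\delta_0)\|_1\le c-\pi/C_1+37d\varepsilon\pi=c-\pi/(2C_1).
\]
This proves (i). Equality in (i) forces $\pi=0$. Then all checks are
nonnegative, $h^i=G_i(v)\delta_0$, and each $\cC h^i$ has mass exactly
$G_i(v)$. This gives (ii). In case (iii) we again have $\pi=0$, and $\cC$
fixes nonnegative pulses by Lemma~\ref{lem:stage}(iv).
\end{proof}

Lemma~\ref{lem:gadget} concerns single pulses. To control all inputs, we
combine $\cG$ with the stages $\cA,\cA'$ of Lemma~\ref{lem:base}. Choose their
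range $Z\ge4$ greater than twice the radius of $\cG$. From now on ``clean''
refers to this $Z$, and $\Delta=2dZ$. Let the integer $\Lambda\ge1$ be a
Lipschitz constant of $\cG$. A \emph{block} is a network
\begin{equation}\label{eq:block}
\cB=(1-\mu)\cA'\cA+\mu\cG,\qquad
0<\mu\le\mu_0:=\frac1{8\Lambda\Delta^2},\quad\mu\in\mathbb Q .
\end{equation}
A \emph{defect} of a network $\mathcal N$ is a family of functions
$\lambda_k(u)\ge0$ satisfying
\[
\|\mathcal Nu\|_1+\sum_k\lambda_k(u)\le\|u\|_1,
\]
where $\lambda_k$ is the shift of one continuous function of a fixed finite
set of slots. This function may depend on the offsets and on $\zeta$.

\begin{lemma}\label{lem:block}
A block has a defect $\lambda$ with the following property. Let $u$ be any
signal, not necessarily finitely supported, with $\lambda_k(u)=0$ for all $k$.
Then $u$ is clean. If $\cB u$ is also clean, then
\begin{equation}\label{eq:exact}
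u_k\in\mathcal K,\qquad(\cB u)_k=(1-\mu)u_k+\mu G(u_k)\qquad\text{for all }k,
\end{equation}
and either $u=0$ or some offset is zero.

Conversely, if all offsets are zero, then \eqref{eq:exact} holds for every
clean signal $u$ with values in $\mathcal K$.
\end{lemma}

\begin{proof}
Put $u'=\cA u$, $w=\cA'u'$ and $g=\cG u$. Let $\lambda^2_k$ be the sum of the
losses \eqref{eq:loss} of $\cA'$ on the input $u'$ over the sites in slot $k$.
Let
\begin{gather*}
\lambda^1_k=|u_k-\bar u_k|_1,\qquad
\lambda^3_k=|\bar u_k|_1-\|\cG(\bar u_k\delta_0)\|_1,\\
\lambda^4_k=(1-\mu)|w_k|_1+\mu|g_k|_1-|(\cB u)_k|_1 .
\end{gather*}
All four are nonnegative, continuous and local. By
Lemmas~\ref{lem:stage}(ii) and~\ref{lem:base},
\[
\|u\|_1-\|w\|_1\ge\frac12\sum_k\big(\Delta^{-2}\lambda^1_k+\lambda^2_k\big).
\]
By the choice of $Z$, the network $\cG$ acts on the pulses of $\bar u$
separately. Since $\|\bar u\|_1\le\|u\|_1$, it follows that
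\[
\|u\|_1-\|g\|_1\ge\sum_k\big(\lambda^3_k-\Lambda\lambda^1_k\big).
\]
Combine these inequalities with weights $1-\mu\ge1/2$ and $\mu$. The
coefficient of $\lambda^1_k$ is at least
$1/(4\Delta^2)-\mu\Lambda\ge\mu$. Hence
$\lambda=\mu(\lambda^1+\lambda^2+\lambda^3+\lambda^4)$ is a defect.

Suppose that $\lambda(u)=0$. Then $u=\bar u$ is clean. Let $\cB u$ be clean as
well. Since $\lambda^4=0$, the signals $w$ and $g$ nowhere have opposite
signs. So both are nonnegative and vanish wherever $\cB u$ does. In
particular, $w$ is clean.

Suppose that $u'_\alpha<0$, and let $\beta=\beta_j(\alpha)$ for the stage
$\cA'$, with $j\in\{1,2\}$. The first term of \eqref{eq:loss} vanishes, so
$u'_\beta\ge0$. By \eqref{eq:side}, the term
$\sigma_{\beta\alpha}(u'_\beta-u'_\alpha)$ of $w_\beta$ is positive. The
second term of \eqref{eq:loss} vanishes, so $w_\beta>0$. As this holds for
both $j=1$ and $j=2$, the signal $w$ is not clean, a contradiction.

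Thus $u'\ge0$. Two applications of Lemma~\ref{lem:stage}(iv) give $w=u'=u$ and
the assertion about offsets. If $u_k\ne0$, then $(\cB u)_k\ne0$, so $g$
vanishes in all other slots within distance $Z$ of $k$. Hence
$\cG(u_k\delta_0)$ is nonnegative and vanishes outside slot $0$. Since
$\lambda^3_k=0$, Lemma~\ref{lem:gadget}(ii) gives \eqref{eq:exact}.

The converse follows from Lemmas~\ref{lem:stage}(iv)
and~\ref{lem:gadget}(iii).
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Let $\cU$ be the set from Lemma~\ref{lem:machine}.

\begin{theorem}\label{thm:main}
There are an integer $n$, a constant $C$ and rational $n\times n$ matrices
$B,M,H_0$, with $\|B\|\le1/2$, $M$ nonsingular and $H_0$ of rank one, such
that the GRMS iteration \eqref{eq:grms} with
\[
A=Q=Q_1=I,\qquad\theta=1,\qquad H=\zeta H_0,\qquad\zeta\in[0,1],
\]
has the following properties.
\begin{enumerate}
\item[(a)] For all $\zeta$, $b$ and initial vectors, $E_k\le CE_0$ for all
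$k$. If $x^*$ has no zero component, then $E_k\to0$.
\item[(b)] If $\zeta\in\cU$, there are $C_\zeta$ and $\rho_\zeta<1$ such that
$E_k\le C_\zeta\rho_\zeta^kE_0$ for all $k$, all $b$ and all initial vectors.
\item[(c)] If $\zeta\notin\cU$, then for $b=0$ the iteration fails to converge
from some initial vectors. Moreover, there is $\gamma>0$ such that
$\sup E_k/E_0\ge\gamma$ for every $b$ and every $k$, the supremum being over
initial vectors with $E_0>0$.
\end{enumerate}
In particular, no algorithm decides for rational $\zeta\in[0,1]$ whether
{\rm(C)} holds.
\end{theorem}

\begin{proof}
\emph{Step 1: one step of $F$.} Use $d=2D+1$ channels. Write
$v=(v_0,p,q)\in\R\times\R^D\times\R^D$, let $c$ be the sum of all components,
and put $\kappa=1/(2D)$. With the circuits \eqref{eq:hom}, define
\[
G^1(v)=\Big(c-\sum_i\widehat F_i(\kappa c,p),\ 0,\ \widehat F(\kappa c,p)\Big),
\qquad\Gamma^1(v)=-\widehat V(\kappa c,p)-|q|_1,
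\]
with the further condition $p_1=\kappa\zeta c$. The nonzero elements of the
corresponding set $\mathcal K^1$ are exactly the vectors
\[
[c,\omega]:=\big(c-\kappa c|\omega|_1,\ \kappa c\,\omega,\ 0\big)
\quad\text{with}\quad c>0,\ \omega\in X,\ \omega_1=\zeta .
\]
Define also
\[
G^2(v)=\Big(v_0-\sum_ip_i,\ 2p,\ q\Big),\qquad\Gamma^2=0,\qquad
\cL v=\Big(v_0+\sum_ip_i,\ q,\ 0\Big).
\]
Choose $Z$ and $\Lambda$ in \eqref{eq:block} to serve both $G^1$ and $G^2$.
Choose $J\ge1$ with $\mu_1:=(1+\mu_0)^{-J}\le\mu_0$. Let $\cB_1$ be the block
for $G^1$ with weight $\mu_1$, and $\cB_2$ the block for $G^2$ with weight
$\mu_0$. Put
\[
\cR=\cB_2^J\,\cL\,\cB_1,
\]
where $\cL$ acts in each slot.

Suppose that each block acts by \eqref{eq:exact}, and start from
$[c,\omega]\in\mathcal K^1$. Then $\cL\cB_1$ produces $[c,\mu_1F(\omega)]$,
and each copy of $\cB_2$ multiplies $p$ by $1+\mu_0$. Hence
\begin{equation}\label{eq:step}
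\cR:\ [c,\omega]\longmapsto[c,F(\omega)].
\end{equation}
Along the way $\sum_ip_i\le c/2$, so the inputs of the copies of $\cB_2$ lie
in $\mathcal K^2$.

The map $\cL$ has the defect $|u_k|_1-|\cL u_k|_1$. If this defect vanishes
and $\cL u$ is clean, then $u$ is clean, because $\cL$ preserves the sum of
the components. Add the defects of all factors of $\cR$, each evaluated at its
own input. This gives a defect $\lambda$ of $\cR$. Let $r$ bound the radii of
$\cR$ and $\lambda$. For an integer $L>\max\{r,Z\}$, consider the recurrence
\begin{equation}\label{eq:loop}
u_{k+L}=(\cR u)_k .
\end{equation}

\emph{Step 2: solutions of \eqref{eq:loop}.} Let $(u_k)_{k\ge0}$ satisfy
\eqref{eq:loop} for $k\ge r$. Apply the defect inequality to the restriction
of $u$ to $[0,K]$, where $K\ge L+r$. We obtain
\[
\sum_{k=r}^{K-r}\big(|u_{k+L}|_1+\lambda_k(u)\big)\le\sum_{k=0}^K|u_k|_1 .
\]
Cancelling common terms and using $L>r$ gives
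\begin{equation}\label{eq:bound}
|u_{K+1}|_1+\sum_{k=r}^{K-r}\lambda_k(u)\le\sum_{k=0}^{L+r-1}|u_k|_1 .
\end{equation}
Thus $u$ is bounded and $\lambda_k(u)\to0$.

Suppose that $u_k\not\to0$. A suitable sequence of shifts of $u$ converges
slotwise to a two-sided solution $\tilde u$ of \eqref{eq:loop} with
$\tilde u_0\ne0$ and $\lambda(\tilde u)=0$. By Lemma~\ref{lem:block}, the
input of each block is clean. The output of each block is clean too. For
$\cB_1$ this follows from the observation about $\cL$. For the last block it
follows from \eqref{eq:loop}. Every other block feeds the next one directly.

So \eqref{eq:exact} holds for every block. By \eqref{eq:step}, the vectors
$\tilde u_0,\tilde u_L,\tilde u_{2L},\dots$ lie in $\mathcal K^1$ and encode
an infinite orbit of $F$ in $X$ with first coordinate $\zeta$. Together with
the assertion about offsets in Lemma~\ref{lem:block}, this proves
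\begin{equation}\label{eq:conv}
u_k\to0\quad\text{if $\zeta\in\cU$ or if no offset is zero.}
\end{equation}

Conversely, let $\zeta\notin\cU$ and let $\omega^0,\omega^1,\dots$ be such an
orbit. Put $u_{jL}=[1,\omega^j]$ for $j\ge0$, and $u_k=0$ in all other slots.
With zero offsets this clean signal satisfies \eqref{eq:loop} for $k\ge0$, by
Lemma~\ref{lem:block} and \eqref{eq:step}. It does not tend to $0$.

\emph{Step 3: the matrices.} Give each unit of $\cR$ a linear member of its
own as argument, and include the sum $c$ of the input channels in the list.
Delay the members of the list by sufficiently rapidly increasing amounts, and
fix $L$ larger than all these delays as well as $r$ and $Z$. Then
\eqref{eq:loop} expresses each new value of an input channel or a linear
member through finitely many earlier values of members.

Let $x^{(k)}$ consist of the current values of the input channels and the
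linear members, sufficiently many past values of all members, and one more
coordinate $x_\circ$, which is updated to $0$. Let $H_0$ have the single
nonzero entry $1$, in row $\circ$ and in the column of $c$. The current values
of the units and of the momentum signal are then entries of
$|x^{(k)}|+\zeta H_0(x^{(k)}-x^{(k-1)})$. With zero offsets the recurrence
becomes
\begin{equation}\label{eq:state}
x^{(k+1)}=Px^{(k)}+Ry^{(k)},\qquad
y^{(k+1)}=|x^{(k+1)}|+\zeta H_0\big(x^{(k+1)}-x^{(k)}\big),
\end{equation}
with rational matrices $P,R$ that do not depend on $\zeta$. The nonzero
columns of $R$ belong to $\circ$ and to the arguments of the units.

Given $y$, consider the equation $x=Px+Ry$. It says that all members are
constant in time, and that the units and the momentum signal take the values
prescribed by $y$. On a constant input, all differences $u_\alpha-u_\beta$ in
a separate stage vanish. So the arguments of its units are zero, and its
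output depends only on the prescribed values of these units.

Both branches of the last block end with a separate stage; call the units of
these two stages \emph{final}. The output of $\cR$, and hence its input, is
determined by the entries of $y$ that belong to final units. All other members
are then determined in the order of the list. Therefore $I-P$ is nonsingular.
Moreover, $(I-P)^{-1}R$ is strictly lower triangular if the coordinates are
ordered as follows: first $\circ$ and the arguments of the final units, then
the arguments of the other units in list order, then the rest.

A rescaling of $x$ and $y$ by the same positive rational diagonal matrix
commutes with $|\cdot|$ and conjugates $P,R,H_0$. By triangularity we may
choose it so that $\|(I-P)^{-1}R\|\le1/2$. After this rescaling, put
\[
M=(I-P)^{-1},\qquad N=M-I,\qquad B=MR .
\]
Then $M^{-1}N=P$ and $M^{-1}B=R$. The equation $x-B|x|=b$ has a unique
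solution $x^*$ by the contraction principle, and every $x^*\in\R^n$ occurs for
some $b$.

The errors $x^{(k)}-x^*$ and $y^{(k)}-|x^*|$ satisfy \eqref{eq:state} with the
$i$th absolute value replaced by $\phi_{x_i^*}$. After a fixed number of
steps, the stored past values are values actually computed, and the error in
$x_\circ$ is zero. From then on the errors represent a solution $u$ of
\eqref{eq:loop}, whose offsets are positive multiples of components of $x^*$.
After a further fixed number of steps, $E_k$ is bounded by a constant times
the mass of $u$ in a window of fixed length around $k$.

\emph{Step 4: the three assertions.} Assertion (a) follows from
\eqref{eq:bound} and \eqref{eq:conv}. The finitely many initial steps are
covered by the Lipschitz bound.

For (b), the error equation is positively homogeneous jointly in the error and
$x^*$, so let $E_0=1$. By (a), all components of the error remain in $[-C,C]$.
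By \eqref{eq:phi}, clipping the components of $x^*$ to $[-C,C]$ does not
change the errors. Thus the pairs of an initial error and a solution range
over a compact set. For each pair, \eqref{eq:conv} gives a $k$ with
$E_k<1/(2C)$. This inequality persists in a neighbourhood of the pair, and by
(a) it implies $E_j\le1/2$ for all $j\ge k$. A finite subcover gives one $k^*$
such that $E_{k^*}\le E_0/2$ in all cases. Iterating this and using (a) proves
(b).

For (c), let $b=0$, so that $x^*=0$. The last solution in Step 2 gives a
sequence of iterates that does not tend to the only fixed point, and hence
does not converge. By (a), $\gamma:=\inf_kE_k/E_0>0$ for this sequence. For
arbitrary $b$, multiply its initial error by $t>0$. The resulting errors,
divided by $t$, are the errors for the solution $x^*/t$. Letting $t\to\infty$
with $k$ fixed gives $\sup E_k/E_0\ge\gamma$.

Thus (C) holds exactly when $\zeta\in\cU$, and Lemma~\ref{lem:machine}
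applies.
\end{proof}

For a signature matrix $S$, let $T_S\in\R^{2n\times2n}$ be the iteration
matrix of \eqref{eq:grms} with $|x|$ replaced by $Sx$. These matrices are the
linear pieces of the iteration.

\begin{corollary}\label{cor:pieces}
The iteration of Theorem~\ref{thm:main} satisfies $\rho(T_S)<1$ for all $S$
and all $\zeta\in[0,1]$. Hence {\rm(C)} remains undecidable among GRMS
iterations all of whose linear pieces converge.
\end{corollary}

\begin{proof}
Choose $b$ with $x^*=S\one$. By (a), sufficiently small initial errors keep
$x^{(k)}$ in the orthant of $x^*$. They therefore evolve by $T_S$, and by (a)
they tend to zero.
\end{proof}

\begin{corollary}\label{cor:time}
For the iteration of Theorem~\ref{thm:main}, there is no total computable
function $k(\zeta)$ of a rational argument such that $E_{k(\zeta)}\le E_0/2$,
for all $b$ and all initial vectors, whenever $\zeta\in[0,1]$ and {\rm(C)}
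holds.
\end{corollary}

\begin{proof}
For given $\zeta$ and $k$, the statement that $E_k\le E_0/2$ for all $b$ and
all initial vectors is a first-order sentence over the reals. It is decidable
by Tarski's theorem \cite{tarski}, and together with (a) it implies (C). Such
a function $k(\zeta)$ would therefore decide (C).
\end{proof}

\begin{remark}
Inequalities between $2$-norms and spectral radii of rational expressions in
the data, such as those in \cite[Theorem~1]{grms}, are decidable by Tarski's
theorem. So no finite combination of them, with rational constants, is
necessary and sufficient for (C).
\end{remark}

\begin{remark}
For $\zeta\notin\cU$, actual nonconvergence occurs only when $x^*$ has a zero
component. The obstruction nevertheless affects every right-hand side. By (b)
and (c), a linear error estimate that is uniform in the initial vectors holds
for all $b$ or for none. Its existence is therefore undecidable for each
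single $b$ as well.
\end{remark}

\begin{remark}
Momentum is needed only to keep the equation and the splitting fixed. For
rational $\zeta$, the checks in Lemma~\ref{lem:gadget} can use the linear
member $\zeta c$ in place of \eqref{eq:mom}. The same proof then applies with
$H=0$ and with $M,B$ depending on $\zeta$. Hence (C) is also undecidable, in a
fixed dimension and under $\|A^{-1}B\|\le1/2$, for the RMS method \cite{rms}
and the Newton-based splitting method \cite{nms} with general splittings.
\end{remark}

\section{A comparison theorem}\label{sec:comp}

The comparison theorems of \cite[Section~4]{grms} order upper bounds for the
convergence factors of particular schemes. The next result is a lower bound
for the whole family. The parameters may depend on $A$ and $B$ in any way.

\begin{theorem}\label{thm:comp}
Let $0<\nu<1$, let $\Pi$ be the cyclic shift matrix of order $n$, and let $A$
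be nonsingular with $A^{-1}B=\nu\Pi$. Fix any $M,Q,Q_1,H,\theta$ in
\eqref{eq:grms}, and let $0<\varrho<1$. Suppose that for every $b$ there is a
constant $C_b$ with $E_k\le C_b\varrho^kE_0$ for all $k$ and all initial
vectors. Then
\[
\varrho\ge\nu\Big(\frac{1-\nu}2\Big)^{1/n}.
\]
\end{theorem}

\begin{proof}
As in Corollary~\ref{cor:pieces}, small errors around $x^*=S\one$ evolve by
$T_S$. Hence $\rho(T_S)\le\varrho$ for every
$S=\operatorname{diag}(s_1,\dots,s_n)$. The entries of $T_S$ are affine in
$s$, and \eqref{eq:grms} gives
\[
\begin{bmatrix}M&0\\-\theta S-H&Q_1\end{bmatrix}(I-T_S)
=\begin{bmatrix}A&-BQ\\-\theta S&\theta Q\end{bmatrix}.
\]
Put $\chi=s_1\cdots s_n$. Taking determinants, we find
\[
\det(I-T_S)=a\det(I-\nu\Pi S)=a(1-\nu^n\chi),
\]
where $a$ does not depend on $S$. We have $a>0$ because $\rho(T_S)<1$. Thus
\[
-\log a-\log(1-\nu^n\chi)=\sum_{k\ge1}\frac{\operatorname{tr}T_S^k}k .
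\]
Multiply by $\chi$ and average over all $s\in\{\pm1\}^n$. The terms with $k<n$
vanish, since $\operatorname{tr}T_S^k$ is a polynomial of degree at most $k$
in $s$. Using $|\operatorname{tr}T_S^k|\le2n\varrho^k$, we obtain
\[
\nu^n\le\frac12\log\frac{1+\nu^n}{1-\nu^n}
\le\sum_{k\ge n}\frac{2n\varrho^k}k\le\frac{2\varrho^n}{1-\varrho}.
\]
If $\varrho<\nu$, the last expression is at most $2\varrho^n/(1-\nu)$, and the
claim follows. If $\varrho\ge\nu$, there is nothing to prove.
\end{proof}

\begin{remark}
The Picard iteration has factor at most $\nu$ whenever $\|A^{-1}B\|\le\nu$. So
for fixed $\nu$, the best worst-case factor of the GRMS family on this class
tends to $\nu$ as $n\to\infty$. This does not exclude gains on particular
equations. The proof combines the degree argument for parity \cite{minsky}
with the expansion of the logarithm of a zero-free polynomial, as used in
\cite{barvinok}.
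\end{remark}

\section{Conclusions}\label{sec:end}

Convergence of the GRMS method for all right-hand sides and all initial
vectors is undecidable. This holds already for one equation with
$\|A^{-1}B\|\le1/2$, one splitting and a scalar momentum parameter, and
although every linear piece of the iteration converges. Sufficient conditions
can be improved, but no computable condition describes the exact parameter
range in general. In addition, free choice of the parameters does not improve
on the Picard iteration in the worst case over $\|A^{-1}B\|\le\nu<1$, in the
limit $n\to\infty$.

We have not tried to reduce the order $n$ in Theorem~\ref{thm:main}. The
theorem does not settle whether (C) is decidable in small dimensions, or when
the splitting is restricted to a classical form such as Jacobi or SOR.

\end{document}
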